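\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Calibration with Many Randomized Signals:\\ the Capacity Threshold and the Exact Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Trunov and V'yugin showed that a forecaster can be calibrated for every checking rule that reads his forecast and a randomly rounded $k$-dimensional signal. We find how the number of steps must grow with $k$. For every way of rounding the coordinates, calibration in $e^{Rk}$ steps is possible when $R$ is above the Shannon capacity of the rounding and impossible when $R$ is below it. The exact exponent of the minimax error is $\sup_{1\le\alpha\le2}\frac{\alpha-1}{2\alpha-1}(R-C_\alpha)$, where $C_\alpha$ is the R\'enyi capacity. We also find the exact exponent for the best randomization with a given variance. For small variance it divides the number of steps by about $\sqrt{\pi e/2}$ per coordinate, and no method does better. Both exponents are the same when the signal consists of the last $k$ prices of a stock.
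\end{abstract}

\section{Introduction}\label{sec-intro}

A forecaster who predicts a sequence term by term can be audited without any model of the sequence. One selects some of the steps by a checking rule and compares the forecasts made on these steps with the outcomes. Following Dawid~\cite{Daw}, the forecaster is called calibrated if they agree on average. No deterministic forecaster achieves this on all sequences (Oakes~\cite{Oak}). A randomized one does (Foster and Vohra~\cite{FV}), and it is enough to round a deterministic forecast at random (Kakade and Foster~\cite{KF}).

A rule used in trading must also look at side information, such as recent prices. Trunov and V'yugin~\cite{TV} consider outcomes $S_i\in[0,1]$ and signals $\bar x_i\in[0,1]^k$. They round the forecast and each coordinate of the signal, independently and without bias, to a neighbouring point of a grid of mesh $\Delta$. Let $\tilde p_i$ and $\tilde x_i$ be the results. For the indicator $f$ of an arbitrary subset of $[0,1]^{k+1}$, their algorithm guarantees\footnote{The grid is counted in \cite{TV} as having $1/\Delta$ points. We write $1+1/\Delta$, since the difference matters when $k$ is large.}
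\begin{equation}\label{tv}
\Bigl|\,\E\,\frac1n\sum_{i=1}^n f(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\Bigr|
\le\Delta+\sqrt{(1+1/\Delta)^{k+1}/n}.
\end{equation}
This is informative only when $n$ is exponential in $k$. We determine how much can be gained in this regime by changing the algorithm, and how much by changing the randomization.

For binary outcomes without signals, the optimal cumulative calibration error is $n^{\gamma^*+o(1)}$ with $0.58008<\gamma^*<0.60791$. This was shown by Noarov~\cite{Noa}, after the work of Qiao and Valiant~\cite{QV} and Dagan et al.~\cite{Dag}. Foster et al.~\cite{FRST} bound the error for a class of checking rules through its sequential complexity. Collina et al.~\cite{Col} construct families of rules with side information that force an error of order $n^{2/3}$. Our lower bound follows their plan: first make the forecaster report the true means, then measure the noise. We know of no earlier lower bound that accounts for the randomization of the signal.

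We regard the rounding as a noisy channel from the signal to the checking rule. Han and Verd\'u~\cite{HV} showed that capacity governs the number of inputs needed to approximate the output distributions of a channel. Yagli and Cuff~\cite{YC} found the exact exponent of this ``soft covering'' for random codes. An exponent of their form appears in (\ref{soft}) below. The answer for calibration is different, because the forecaster chooses the residuals adaptively and the rule sees his forecast.

Here is the game. The signals and outcomes are fixed in advance and are unknown to {\it Forecaster}.

\medskip
\noindent{\bf FOR} $i=1,\dots,n$\\
{\it Forecaster} receives the signal $\bar x_i\in[0,1]^k$.\\
He chooses a distribution on $[0,1]$ and a distribution on $[0,1]^k$ with mean $\bar x_i$.\\
The forecast $\tilde p_i$ and the randomized signal $\tilde x_i$ are drawn from them independently.\\
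The outcome $S_i\in[0,1]$ is revealed.\\
{\bf ENDFOR}
\medskip

His choices may depend on $n$, on everything seen or drawn before, and on private randomness. A {\it checking rule} is a Borel function $f:[0,1]^{k+1}\to[-1,1]$. The {\it error} of {\it Forecaster} is
\begin{equation}\label{err}
\sup\ \E\,\Bigl|\frac1n\sum_{i=1}^n f(\tilde p_i,\tilde x_i)(S_i-\tilde p_i)\Bigr|,
\end{equation}
where the supremum is over signals, outcomes and rules. As in \cite{TV}, the rule is fixed before the random draws. Allowing only indicators changes (\ref{err}) by a factor of at most 2, since the positive and negative parts of $f$ are averages of indicators.

All limits are taken as
\begin{equation}\label{regime}
k\to\infty,\qquad \tfrac1k\ln n\to R\in(0,\infty),
\end{equation}
unless stated otherwise. Section~\ref{sec-exp} finds the exponent of the minimax error for any given rounding. Section~\ref{sec-rand} optimizes over all randomizations with a given variance. Section~\ref{sec-price} treats signals made of past prices. Standard facts from information theory are collected in the Appendix.

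\section{Computing the error exponent}\label{sec-exp}

A {\it rounding} $w$ consists of a finite set $V\subset[0,1]$ and, for each $x\in[0,1]$, a distribution $w_x$ on $V$ with mean $x$. Necessarily $0,1\in V$. The {\it neighbour rounding} to $V$ uses only the two consecutive points of $V$ that enclose $x$. Let $\Err_w(n,k)$ be the infimum of (\ref{err}) over forecasters who apply $w$ independently to the coordinates of each signal.

The letter $Q$ always denotes a strictly positive distribution on a finite set. The R\'enyi divergence and capacity of order $\alpha>1$ (see \cite{Csi}) are
\[
D_\alpha(u\|Q)=\frac1{\alpha-1}\ln\sum_v u(v)^\alpha Q(v)^{1-\alpha},\qquad
C_\alpha=\inf_Q\sup_x D_\alpha(w_x\|Q).
\]
For $\alpha=1$ we use the Kullback--Leibler divergence $D$. Then $C=C_1$ is the Shannon capacity of $w$.

\begin{theorem}\label{th-1}
Let $w$ be any rounding, and put
\[
F_w(R)=\sup_{1\le\alpha\le2}\ \frac{\alpha-1}{2\alpha-1}\,(R-C_\alpha).
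\]
Then $\Err_w(n,k)\le5\exp\bigl(-kF_w(\frac1k\ln n)\bigr)$ for all $n$ and $k$, and under (\ref{regime})
\[
-\frac1k\ln\Err_w(n,k)\to F_w(R).
\]
The exponent is positive exactly when $R>C$. If $R<C$, then $\Err_w(n,k)\to1/2$.
\end{theorem}

\noindent{\it Proof.} Write $\rho=1-1/\alpha\in[0,1/2]$, so that $\frac{\alpha-1}{2\alpha-1}=\frac{\rho}{1+\rho}$.

For the upper bound we replace the sum of squares in the algorithm of \cite{TV} by a weighted sum of $\alpha$th powers. Forecasting with such potentials goes back to Vovk~\cite{Vov}.

\begin{lemma}\label{lem-up}
Let $1<\alpha\le2$. Suppose that each signal $\bar x$ that can occur is randomized by a distribution $W_{\bar x}$ on a common finite set, and that $D_\alpha(W_{\bar x}\|Q)\le\ln N$ for one $Q$ and all these signals. Then some forecaster has error at most $5(N/n)^{\rho/(1+\rho)}$. The bound also holds if the sum in (\ref{err}) ends before step $n$.
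\end{lemma}

\noindent{\it Proof.} Put $\eta=(N/n)^{\rho/(1+\rho)}$. We may assume $\eta\le1$. Let $K=\lceil1/\eta\rceil$, and let $\lambda_v(p)$ be the probability that the neighbour rounding to $\{0,1/K,\dots,1\}$ sends $p$ to $v$. We compute a deterministic forecast $p_i$ and obtain $\tilde p_i$ by this rounding. Define
\[
\mu_i(v,y)=\sum_{s\le i}\lambda_v(p_s)\frac{W_{\bar x_s}(y)}{Q(y)}(S_s-p_s),\qquad
\Phi_i=\sum_{v,y}Q(y)|\mu_i(v,y)|^\alpha .
\]
The function $\psi(a)=|a|^{\alpha-1}\sgn a$ satisfies $|\psi(a+t)-\psi(a)|\le2|t|^{\alpha-1}$. Integration gives
\begin{equation}\label{smooth}
|a+b|^\alpha\le|a|^\alpha+\alpha\psi(a)b+2|b|^\alpha .
\end{equation}
Let $p_i$ be a zero of the continuous function
\[
T_i(p)=\sum_{v,y}\lambda_v(p)W_{\bar x_i}(y)\psi(\mu_{i-1}(v,y)).
\]
If there is none, take $p_i=1$ when $T_i>0$ and $p_i=0$ when $T_i<0$. In all cases $T_i(p_i)(S_i-p_i)\le0$, so (\ref{smooth}) gives
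\[
\Phi_i-\Phi_{i-1}\le2\sum_v\lambda_v(p_i)^\alpha\sum_yW_{\bar x_i}(y)^\alpha Q(y)^{1-\alpha}\le2N^{\alpha-1}.
\]
By H\"older's inequality, for every $t\le n$,
\[
\sum_{v,y}Q(y)|\mu_t(v,y)|\le(K+1)^\rho(2nN^{\alpha-1})^{1/\alpha}\le2n(KN/n)^\rho .
\]
Fix the sequences and the rule. The terms of $\sum_{i\le t}f(\tilde p_i,\tilde x_i)(S_i-p_i)$ are independent and bounded by 1, and the mean of this sum is $\sum_{v,y}f(v,y)Q(y)\mu_t(v,y)$. Also $|\tilde p_i-p_i|\le1/K$. Since $K\le2/\eta$ and $N\ge1$, the error is at most
\[
2(KN/n)^\rho+n^{-1/2}+1/K\le(2\sqrt2+2)\eta\le5\eta .\qquad\Box
\]

R\'enyi divergences add over independent coordinates. Hence Lemma~\ref{lem-up}, with a product distribution in the role of $Q$, gives the first assertion of the theorem. The function $F_w$ is Lipschitz, so this bound passes to the limit. Since $C_\alpha$ decreases to $C$ as $\alpha\downarrow1$, we have $F_w(R)>0$ exactly when $R>C$.

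For the lower bound, the rule must be able to tell whether the forecast is above or below the true mean. Transmitting the mean through the channel would use up a fixed share of its capacity. We avoid this cost because randomization preserves the expectations of affine functions. The next lemma lets affine functions compare exponentially many values using $o(k)$ coordinates. It reuses coordinates at separated scales, as in Assouad's embedding~\cite{Ass}.

\begin{lemma}\label{lem-order}
Let $d\ge2$, $L\ge1$, $K=d^L$ and $\gamma=100^{-L}/(2d)$. There are points $t_1,\dots,t_K\in[0,1]^{d+1}$ and affine functions $h_1,\dots,h_K:[0,1]^{d+1}\to[-1,1]$ such that $h_j(t_j)=0$ and
\[
\sgn(j'-j)\,h_j(t_{j'})\ge\gamma\quad\mbox{for all }j'\ne j.
\]
\end{lemma}

\noindent{\it Proof.} Identify the indices with strings $j=(j_1,\dots,j_L)\in\{1,\dots,d\}^L$ in lexicographic order. Let $\mathbf e_c$ be the $c$th basis vector of $\mathbb R^d$, and let $\mathbf g_c$ be the vector whose $c'$th coordinate is $\sgn(c'-c)$. Put
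\[
u_j^s=\sum_{1\le r<s}10^{-r}\mathbf e_{j_r},\qquad u_j=u_j^{L+1},\qquad
G_j(u)=\sum_{r=1}^L10^{-r}\langle\mathbf g_{j_r},u-u_j^r\rangle .
\]
Then $|G_j(u_j)|\le1/81$, and $|G_j|\le d/9$ on $[0,1]^d$. So
\[
t_j=\bigl(u_j,\tfrac12+G_j(u_j)\bigr),\qquad h_j(u,z)=\bigl(G_j(u)+\tfrac12-z\bigr)/d
\]
have the required ranges, and $d\,h_j(t_{j'})=G_j(u_{j'})-G_{j'}(u_{j'})$. This is zero for $j=j'$.

Let $j$ and $j'$ first differ at position $s$. The terms with $r<s$ cancel. We have $u_j^s=u_{j'}^s$, and $u_{j'}-u_j^s$ differs from $10^{-s}\mathbf e_{j'_s}$ by at most $10^{-s}/9$ in the $\ell_1$ norm. So the term $r=s$ is within $\frac29 100^{-s}$ of $100^{-s}\sgn(j'-j)$. For $r>s$,
\[
\|u_{j'}-u_j^r\|_1+\|u_{j'}-u_{j'}^r\|_1\le\bigl(\tfrac{20}9+\tfrac19\bigr)10^{-s},
\]
so these terms total at most $\frac{21}{81}100^{-s}$ in absolute value. Finally, $\frac29+\frac{21}{81}<\frac12$. \hfill$\Box$

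\medskip
From now on $d=\lceil\sqrt k\rceil$ and $\ell=k-d-1$. Fix a finite set $V\subset[0,1]$ containing 0 and 1. Given a randomized signal $\tilde x$, let $Y\in V^\ell$ be obtained by independent neighbour rounding of its last $\ell$ coordinates, and write $\varphi_y(\tilde x)=\Pr\{Y=y\mid\tilde x\}$. In this section $V$ is the output set of $w$, so the extra rounding changes nothing. It will be needed in Section~\ref{sec-rand}.

A {\it $(\theta,\Lambda)$-code of size $m$}, where $\theta>0$ and $\Lambda\ge1$, consists of words $z_1,\dots,z_m\in[0,1]^\ell$, not necessarily distinct, and sets $B_1,\dots,B_m\subseteq V^\ell$ such that:
\begin{itemize}
\item every $y\in V^\ell$ belongs to $B_l$ for at most $\Lambda$ indices $l$;
\item if a signal ends with $z_l$, then every distribution of $\tilde x$ that {\it Forecaster} is allowed to choose gives $\Pr\{Y\in B_l\}\ge\theta$.
\end{itemize}

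\begin{lemma}\label{lem-low}
Assume (\ref{regime}), fix $\kappa\in(0,R)$, and put $L=\lceil\kappa k/\ln d\rceil$ and $K=d^L$. Suppose that for all large $k$ there is a $(\theta,\Lambda)$-code of size $\lceil n/K\rceil$ with
\begin{equation}\label{cond}
\theta K\ge32k\sqrt\Lambda .
\end{equation}
Then for all large $k$ every forecaster has error at least $\gamma/(8K)=e^{-\kappa k-o(k)}$, where $\gamma$ is as in Lemma~\ref{lem-order}.
\end{lemma}

\noindent{\it Proof.} Split $[1/4,3/4)$ into consecutive intervals $J_1,\dots,J_K$ of length $1/(2K)$, with midpoints $q_1,\dots,q_K$. Assign to the steps $i=1,\dots,n$ distinct pairs $(j(i),l(i))$ with $j(i)\le K$ and $l(i)\le\lceil n/K\rceil$. Take independent uniform signs $\xi_i$ and put
\[
\bar x_i=(t_{j(i)},z_{l(i)}),\qquad S_i=q_{j(i)}+\xi_i/4 .
\]
Suppose that a forecaster has error $\varepsilon<\gamma/(8K)$. We use this bound for each fixed $\xi=(\xi_1,\dots,\xi_n)$ and then average over $\xi$.

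The first rule equals $1$ for $p<1/4$ and $-1$ for $p\ge3/4$. For $p\in J_j$ it applies $h_j$ to the first $d+1$ coordinates of the signal. The sign $\xi_i$ is independent of $(\tilde p_i,\tilde x_i)$, and $\E(\tilde x_i\mid\tilde p_i)=\bar x_i$. Thus Lemma~\ref{lem-order} gives
\[
n\varepsilon\ge\gamma\sum_i\E\bigl(|q_{j(i)}-\tilde p_i|\,\mathbf 1\{\tilde p_i\notin J_{j(i)}\}\bigr).
\]
The distance to $q_j$ is at least $1/(4K)$ outside $J_j$ and at most $1/(4K)$ inside it. Therefore
\begin{equation}\label{honest}
\sum_i\Pr\{\tilde p_i\in J_{j(i)}\}\ge\frac n2,\qquad
\sum_i\E|q_{j(i)}-\tilde p_i|\le\frac nK .
\end{equation}

The second rule depends on $\xi$. Put
\[
a_i(j,y)=\Pr\{\tilde p_i\in J_j,\ Y_i=y\mid\xi\},\qquad M(j,y)=\sum_i a_i(j,y)\xi_i .
\]
Note that $a_i(j,y)$ depends only on $\xi_1,\dots,\xi_{i-1}$. The rule equals $\sum_y\varphi_y(\tilde x)\sgn M(j,y)$ for $p\in J_j$, and 0 for $p\notin[1/4,3/4)$. By (\ref{honest}) it gives
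\begin{equation}\label{second}
n\varepsilon\ge\frac14\sum_{j,y}\E|M(j,y)|-\frac nK .
\end{equation}

To bound this sum, let $\mathcal T(j,y)=\{i:j(i)=j,\ y\in B_{l(i)}\}$ and $Z(j,y)=\sum_{i\in\mathcal T(j,y)}\xi_i$. Since the assigned pairs are distinct, $|\mathcal T(j,y)|\le\Lambda$. For $i\ne i'$ we have $\E(a_i(j,y)\xi_i\xi_{i'})=0$, because the later sign is independent of the other factors. Hence
\[
\sum_{j,y}\E\bigl(M(j,y)Z(j,y)\bigr)=\sum_i\Pr\{\tilde p_i\in J_{j(i)},\ Y_i\in B_{l(i)}\}\ge\frac{\theta n}2 .
\]
The inequality uses the independence of the two draws at step $i$, the definition of a code, and (\ref{honest}).

On the other hand, $|M|\le n$ and $|Z|\le n$, and Hoeffding's inequality gives $\Pr\{|Z(j,y)|>k\sqrt\Lambda\}\le2e^{-k^2/2}$. Thus
\[
\frac{\theta n}2\le k\sqrt\Lambda\sum_{j,y}\E|M(j,y)|+2K|V|^\ell n^2e^{-k^2/2}.
\]
The numbers $K$, $|V|^\ell$, $n$ and $1/\theta\le K$ are all $e^{O(k)}$, so the last term is at most $\theta n/4$ for large $k$. Now (\ref{second}) and (\ref{cond}) give
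\[
\varepsilon\ge\frac{\theta}{16k\sqrt\Lambda}-\frac1K\ge\frac1K,
\]
a contradiction. Finally, $L=o(k)$, so $\gamma=e^{-o(k)}$, and $K=e^{\kappa k+o(k)}$. \hfill$\Box$

\medskip
The codes come from a standard random choice. For a word $a$ over a finite alphabet and $y\in V^\ell$, let $\hat I(a,y)$ be the mutual information of their joint type, that is, of their joint empirical distribution.

\begin{lemma}\label{lem-code}
Fix a finite alphabet $A$ and a real number $b$. For every type $P_\ell$ of length $\ell$ and every $m$, there are words $a_1,\dots,a_m\in A^\ell$ of this type such that the sets $B_l=\{y:\hat I(a_l,y)\ge b\}$ cover no point more than $e^{o(\ell)}(1+me^{-b\ell})$ times. If $\limsup\frac1\ell\ln m<b$, this multiplicity can be bounded by a constant.
\end{lemma}

\noindent{\it Proof.} Choose the words independently and uniformly among those of type $P_\ell$. By (\ref{types}), the number $N_y$ of sets containing $y$ is binomial with mean at most $\nu=(\ell+1)^{|A|(|V|+1)}me^{-b\ell}$. Since $\E e^{N_y}<e^{2\nu}$, we have $\Pr\{N_y>2\nu+\ell\ln|V|\}<|V|^{-\ell}$. A union bound over $y$ proves the first claim. In the second case $\nu$ is exponentially small, and $\Pr\{N_y\ge\Lambda\}\le\nu^\Lambda<|V|^{-\ell}$ for a large constant integer $\Lambda$ and all large $\ell$. \hfill$\Box$

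\medskip
We return to the theorem. Fix $\kappa$ with $F_w(R)<\kappa<R$, which is possible because $0\le F_w(R)\le R/3$. Put $r=R-\kappa$.

A {\it letter} is a pair $(x,u)$, where $x\in[0,1]$ and $u$ is a distribution on $V$ with $D(u\|w_x)<\infty$. For a finitely supported distribution $P$ on letters, define
\[
\mathcal D(P)=\sum P(x,u)D(u\|w_x),\qquad \mathcal I(P)=\inf_Q\sum P(x,u)D(u\|Q).
\]
By (\ref{minimax}) and (\ref{gibbs}), for $0<\rho\le1/2$,
\[
\sup_P\{\rho\,\mathcal I(P)-\mathcal D(P)\}
=\inf_Q\sup_{x,u}\{\rho D(u\|Q)-D(u\|w_x)\}=\rho C_\alpha .
\]
For $\rho=0$ both ends are zero. The function $\mathcal D$ is linear and $\mathcal I$ is concave, so the minimax theorem gives
\begin{align}
\inf_P\Bigl\{\mathcal D(P)+\tfrac12\bigl(r-\mathcal I(P)\bigr)^+\Bigr\}
&=\inf_P\max_{0\le\rho\le1/2}\bigl\{\mathcal D(P)+\rho(r-\mathcal I(P))\bigr\}\nonumber\\
&=\sup_{0\le\rho\le1/2}\rho\,(r-C_\alpha).\label{soft}
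\end{align}
For every $\rho$ we have $\rho(r-C_\alpha)\le(1+\rho)F_w(R)-\rho\kappa\le F_w(R)$. So there are $P$ and $b<\mathcal I(P)$ with
\begin{equation}\label{gap}
\mathcal D(P)+\tfrac12(r-b)^+<\kappa .
\end{equation}

Apply Lemma~\ref{lem-code} with $A$ the support of $P$, types $P_\ell\to P$, and $m=\lceil n/K\rceil=e^{rk+o(k)}$. Let $z_l$ consist of the first components of the letters of $a_l$. Choose joint types on $A\times V$ with first marginal $P_\ell$ that converge to $P(x,u)u(v)$ and vanish wherever this limit does. Their mutual information tends to $\mathcal I(P)>b$. When $z_l$ is rounded by $w$, the pair $(a_l,Y)$ has the chosen type with probability $e^{-k\mathcal D(P)+o(k)}$. We obtain a code with
\[
\theta=e^{-k\mathcal D(P)+o(k)},\qquad \Lambda=e^{k(r-b)^++o(k)}.
\]
By (\ref{gap}) it satisfies (\ref{cond}). Thus $\Err_w(n,k)\ge e^{-\kappa k-o(k)}$, and we let $\kappa\downarrow F_w(R)$.

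It remains to consider $R<C$. The constant forecast $1/2$ has error at most $1/2$. By Shannon's coding theorem, there are signals $\bar x_1,\dots,\bar x_n$ and a decoder $g:V^k\to\{1,\dots,n\}$ with $\frac1n\sum_i\Pr\{g(\tilde x_i)\ne i\}\to0$. Let the outcomes be independent fair bits, and for each realization use the rule $f(p,y)=\sgn(S_{g(y)}-p)$. A correctly decoded step contributes $|S_i-\tilde p_i|$, and $\E|S_i-\tilde p_i|=1/2$. So the error is at least $1/2-o(1)$. This completes the proof of Theorem~\ref{th-1}. \hfill$\Box$

\medskip
For the rounding of \cite{TV} all the capacities equal $\ln(1+1/\Delta)$. Indeed, the uniform $Q$ gives this upper bound, and the grid points, which are left unchanged, give the lower bound. Hence
\begin{equation}\label{neigh}
F_w(R)=\tfrac13\bigl(R-\ln(1+1/\Delta)\bigr)^+ .
\end{equation}
So for this rounding the algorithm of \cite{TV} has the optimal exponent, once the mesh for forecasts is tuned separately from the mesh for signals.

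The slope $1/3$ comes from the independence of the two draws. If {\it Forecaster} could see $\tilde x_i$ first, then for binary outcomes he could run the algorithm of \cite{Noa} separately for each value of $\tilde x_i$. This would give the slope $1-\gamma^*>0.39$.

For other roundings the orders $\alpha<2$ matter. Let $V=\{0,\frac12,1\}$ and $w_{1/2}=(\frac14,\frac12,\frac14)$, and let $w_x$ be affine in $x$ on each half of $[0,1]$. By convexity and symmetry, $C_\alpha$ is found by equating the divergences of $w_0$ and $w_{1/2}$ from a symmetric $Q$. This gives $e^{C_\alpha}=2+(2^\alpha-2^{1-\alpha})^{-1/(\alpha-1)}$. Calibration becomes possible at about $(17/8)^k$ steps, whereas the bound with $\alpha=2$ requires $(16/7)^k$.

\section{Choosing the randomization}\label{sec-rand}

The accuracy of a randomization is measured in \cite{TV} by the variances of its coordinates. For $\sigma>0$, let $\Err_\sigma(n,k)$ be the infimum of (\ref{err}) over all forecasters whose chosen distributions give each coordinate of $\tilde x_i$ variance at most $\sigma^2$. These distributions may be continuous, may have dependent coordinates, and may change with the history of the game.

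Let $C^*(\sigma)$ be the infimum of the Shannon capacities of the roundings all of whose variances are at most $\sigma^2$.

\begin{theorem}\label{th-2}
For every $\sigma>0$, under (\ref{regime})
\[
-\frac1k\ln\Err_\sigma(n,k)\to\frac13\bigl(R-C^*(\sigma)\bigr)^+ .
\]
If $R<C^*(\sigma)$, then $\liminf\Err_\sigma(n,k)>0$. Moreover,
\begin{equation}\label{gauss}
C^*(\sigma)\ge\ln\frac1{\sigma\sqrt{2\pi e}},
\end{equation}
and the difference between the two sides tends to zero as $\sigma\to0$.
\end{theorem}

\noindent{\it Proof.} The assertions about (\ref{gauss}) are proved in Appendix~\ref{app-gauss}. Write $C^*=C^*(\sigma)$. Every rounding leaves 0 and 1 unchanged, so $C^*\ge\ln2$. A fine neighbour rounding shows that $C^*$ is finite. Mixing two roundings and using the joint convexity of $D$ shows that $C^*$ is convex in $\sigma^2$. It is therefore continuous. Fix a small $\delta>0$.

We begin with the upper bound. Choose a rounding $w$ with variances at most $\sigma_0^2<\sigma^2$ and a distribution $Q$ with $D(w_x\|Q)\le C^*+\delta$ for all $x$. Round the coordinates $x_j$ of the signal independently to $y_j$. The sum $\sum_j\ln(w_{x_j}(y_j)/Q(y_j))$ has mean at most $k(C^*+\delta)$ and variance $O(k)$, uniformly in the signal. So it exceeds $k(C^*+2\delta)$ with probability $O(1/k)$. In that event, replace each $y_j$ by a random bit with mean $y_j$.

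This replacement preserves the means and adds $O(1/k)$ to the variances. So the resulting distribution $W_{\bar x}$ is allowed for large $k$. Let $Q'$ be the average of $Q^k$ and the uniform distribution on $\{0,1\}^k$. Since $2^k\le e^{kC^*}$,
\[
W_{\bar x}(y)\le e^{k(C^*+2\delta)}Q^k(y)+\mathbf 1\{y\in\{0,1\}^k\}\le2e^{k(C^*+2\delta)}Q'(y).
\]
Lemma~\ref{lem-up} with $\alpha=2$ gives $\Err_\sigma(n,k)\le5(2e^{k(C^*+2\delta)}/n)^{1/3}$. Together with $\Err_\sigma\le1$, this is the required upper bound.

For the lower bound we need one code that works against every allowed distribution. Let $V$ be a uniform grid with mesh $\Delta$ so small that $\sigma_1^2=\sigma^2+\Delta^2/4$ satisfies $C^*(\sigma_1)>C^*-\delta$. Let $\mathcal U_x$ be the set of distributions on $V$ with mean $x$ and variance at most $\sigma_1^2$. It is nonempty, compact and convex. For every $Q$,
\[
\sup_x\min_{u\in\mathcal U_x}D(u\|Q)\ge C^*(\sigma_1),
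\]
because the minimizers form a rounding. By (\ref{minimax}) there is a distribution $P$ with finite support $A\subset[0,1]$ such that
\begin{equation}\label{robust}
I(P,U)>C^*-\delta\quad\mbox{whenever $U_x\in\mathcal U_x$ for all $x\in A$.}
\end{equation}

Take types $P_\ell\to P$, put $b=C^*-3\delta>0$, and let $z_l=a_l$ and $B_l$ be given by Lemma~\ref{lem-code}. Suppose that a signal ends with $z_l$ and is randomized in any allowed way. Each coordinate of $Y$ at which $z_l$ equals $x$ has its distribution in $\mathcal U_x$. Let $\hat U_x$ be the empirical distribution of these coordinates. Then $\E\hat U_x\in\mathcal U_x$, whatever the dependence between them. Mutual information is convex in the channel and uniformly continuous, so for large $k$
\[
\E\,\hat I(z_l,Y)=\E\,I(P_\ell,\hat U)\ge I(P_\ell,\E\hat U)\ge C^*-2\delta
\]
by (\ref{robust}). Since $\hat I\le\ln|V|$, it follows that $\Pr\{Y\in B_l\}\ge\theta=\delta/\ln|V|$.

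Let $\frac13(R-C^*)^+<\kappa<R$. For the size $\lceil n/K\rceil$ of Lemma~\ref{lem-low}, this code has constant $\theta$ and $\Lambda=e^{k(R-\kappa-b)^++o(k)}$. If $\delta$ is small, then $(R-\kappa-b)^+<2\kappa$, so (\ref{cond}) holds. Hence $\Err_\sigma(n,k)\ge e^{-\kappa k-o(k)}$, which determines the exponent.

Finally, let $R<C^*$, and choose $\delta$ so that $R<b$. Lemma~\ref{lem-code} now gives a code of size $n$ with constant $\theta$ and $\Lambda$. Let $\bar x_i$ end with $z_i$, and let the outcomes be independent fair bits. Put $\chi(p,s)=s$ for $p\le1/2$ and $\chi(p,s)=s-1$ for $p>1/2$. For each realization of the outcomes use the rule
\[
f(p,\tilde x)=\frac1\Lambda\sum_y\varphi_y(\tilde x)\sum_{l:\,y\in B_l}\chi(p,S_l).
\]
Consider step $i$ and average over $S_i$, which is independent of $\tilde p_i$, $\tilde x_i$ and the other outcomes taken together. For $l\ne i$, the mean of $\chi(\tilde p_i,S_l)(S_i-\tilde p_i)$ is $\chi(\tilde p_i,S_l)(\frac12-\tilde p_i)\ge0$. For $l=i$ it is $\frac12\max(\tilde p_i,1-\tilde p_i)\ge\frac14$. So the error is at least $\theta/(4\Lambda)$. \hfill$\Box$

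\medskip
The last argument does not use the independence of $\tilde p_i$ and $\tilde x_i$. Thus the threshold $C^*(\sigma)$ cannot be lowered even by correlating them.

The rounding of \cite{TV} has largest variance $\sigma^2=\Delta^2/4$. By (\ref{neigh}), it takes $\varepsilon^{-3}(1+\frac1{2\sigma})^ke^{o(k)}$ steps to reach an error $\varepsilon=e^{-\kappa k}$. The best randomization with the same variance takes $\varepsilon^{-3}e^{kC^*(\sigma)+o(k)}$ steps. As $\sigma\to0$, the saving per coordinate tends to the factor $\sqrt{\pi e/2}=2.066\ldots$

\section{Applications to rules based on past prices}\label{sec-price}

Let the outcomes be the prices of a stock, and let $\bar x_i=(S_{i-k},\dots,S_{i-1})$, with arbitrary initial prices $S_{1-k},\dots,S_0$. The trading strategies of \cite{TV} use the case $k=1$. The sum in (\ref{err}) is now the gain of a trader who looks at a noisy chart of the last $k$ prices and buys or sells at the forecast price. Denote the minimax errors for such signals by $\Err_w^{\rm pr}$ and $\Err_\sigma^{\rm pr}$.

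\subsection{Forecasting above capacity}

The upper bounds of Theorems~\ref{th-1} and~\ref{th-2} apply as they stand. For the lower bounds we write arbitrary signals into a price path. A marker prevents {\it Forecaster} from using the intermediate steps to cancel his errors.

Let $k$ be large. Divide the path, starting at $S_{1-k}$, into blocks of length $k+1$. In each block put the price 0 at positions $2,\dots,d+1$. Put the price 1 at positions $1$ and $k$ and at those of the positions $d+2,2d+2,\dots$ that are less than $k$. There remain $k'=k-O(\sqrt k)$ free positions among the first $k$. Write an arbitrary signal in them, and write its outcome at position $k+1$.

Every run of $d$ consecutive positions, other than the prescribed run of zeros, contains a prescribed 1. Randomization leaves 0 and 1 unchanged. So, almost surely, coordinates $2,\dots,d+1$ of $\tilde x_i$ all vanish exactly when $S_i$ is the last price of a block. A checking rule can thus select these $n'=\lceil n/(k+1)\rceil$ steps and ignore the others.

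By simulation, a forecaster of prices with error $\varepsilon$ gives a forecaster for $n'$ arbitrary $k'$-dimensional signals with error at most $n\varepsilon/n'$. Hence, with either subscript,
\[
\frac{\Err(n',k')}{k+1}\le\Err^{\rm pr}(n,k)\le\Err(n,k).
\]
Since $\frac1{k'}\ln n'\to R$, we have proved the following.

\begin{proposition}
Under (\ref{regime}), for every rounding $w$ and every $\sigma>0$,
\[
-\frac1k\ln\Err_w^{\rm pr}(n,k)\to F_w(R),\qquad
-\frac1k\ln\Err_\sigma^{\rm pr}(n,k)\to\frac13\bigl(R-C^*(\sigma)\bigr)^+ .
\]
\end{proposition}

\subsection{Forecasting below capacity}

Below capacity, past prices differ from arbitrary signals. The same prices must be hard to predict and must also make the charts distinguishable. Fix a rounding $w$, and for $0<R<C$ define
\[
\phi(R)=\sup\Bigl\{\min_{p\in[0,1]}\sum_xP(x)|x-p|\ :\ I(P,w)\ge R\Bigr\},
\]
where $P$ ranges over finitely supported distributions on $[0,1]$. The objective and $I(P,w)$ are both concave in $P$. So $\phi$ is concave, and hence continuous on $(0,C)$.

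To bound the error from below, take $P$ with $I(P,w)>R'>R$, and let the prices be independent with distribution $P$. Put $u=\sum_xP(x)w_x$ and, for $y$ in the support of $u^k$,
\[
\Pi(\bar x,y)=\prod_{j=1}^k\frac{w_{x_j}(y_j)}{u(y_j)} .
\]
By the law of large numbers, $\Pi(\bar x_i,\tilde x_i)>e^{kR'}$ with probability $1-o(1)$.

For $l\ne i$ we have $\E\,\Pi(\bar x_l,\tilde x_i)=1$, even if the two windows overlap. Indeed, let $l>i$. The $j$th price of $\bar x_l$ is independent of its earlier prices and of the first $j$ coordinates of $\tilde x_i$, taken together. So the $j$th factor has conditional mean 1 given the preceding factors. For $l<i$, take the factors in reverse order.

By Markov's inequality, with probability at least $1-o(1)-ne^{-kR'}$, the index $i$ is the only $l$ with $\Pi(\bar x_l,\tilde x_i)>e^{kR'}$. For each path this defines a decoder $g$, and we use the rule $f(p,y)=\sgn(S_{g(y)}-p)$. Since $S_i$ is independent of $\tilde p_i$, the error is at least $\min_p\sum_xP(x)|x-p|-o(1)$. By continuity of $\phi$, we get $\liminf\Err_w^{\rm pr}\ge\phi(R)$.

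To bound the error from above, fix $0<\delta<R$. Let $P_i$ be the empirical distribution of the coordinates of $\bar x_i$. Call step $i$ {\it informative} if $I(P_i,w)\ge R-\delta$.

First consider the other steps. By compactness, there is a finite set $\mathcal Q$ of positive distributions such that every distribution on $V$ is at most $e^{\delta/4}Q$ for some $Q\in\mathcal Q$. Choose $\alpha\in(1,2]$ with $D_\alpha(\cdot\|Q)\le D(\cdot\|Q)+\delta/4$ for all $Q\in\mathcal Q$. At an uninformative step, take the $Q\in\mathcal Q$ that corresponds to $\sum_xP_i(x)w_x$. The distribution $W_{\bar x_i}$ of the rounded signal then satisfies
\[
D_\alpha(W_{\bar x_i}\|Q^k)\le k\bigl(I(P_i,w)+\delta/2\bigr)\le k(R-\delta/2).
\]
Replacing $Q^k$ by its average over $Q\in\mathcal Q$ adds at most $\ln|\mathcal Q|$. Run the algorithm of Lemma~\ref{lem-up} on the uninformative steps, with $N=|\mathcal Q|e^{k(R-\delta/2)}$. These steps contribute $o(1)$ to the error.

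The set $\{P:I(P,w)\ge R-\delta\}$ is convex. By the minimax theorem there is $p^*$ such that $\sum_xP(x)|x-p^*|\le\phi(R-\delta)$ for every $P$ in it. On informative steps, forecast $p^*$.

Take the last informative step $i$ and mark the interval $[i-k,i]$. Repeat with the last informative step before $i-k$, and so on. This gives at most $(n+k)/(k+1)$ disjoint intervals that cover all informative steps. The sum of $|S_t-p^*|$ over each of them is at most $k\phi(R-\delta)+1$. So the informative steps contribute at most $\phi(R-\delta)+o(1)$ to the error. Letting $\delta\to0$, we arrive at the exact limit.

\begin{proposition}
Under (\ref{regime}), for every rounding $w$, the error $\Err_w^{\rm pr}(n,k)$ tends to $\phi(R)$ if $R<C$ and to $0$ if $R>C$.
\end{proposition}

For the rounding of \cite{TV}, $\phi(R)$ is the largest mean of $|v-\frac12|$ over distributions on the grid with entropy at least $R$. Indeed, rounding does not decrease this mean, and the entropy of the output is at least $I(P,w)$. Conversely, symmetrizing a distribution on the grid keeps this mean, does not decrease the entropy, and makes $\frac12$ a median. So the limiting error equals $1/2$ for $R\le\ln2$, stays above $1/4$ for all $R<\ln(1+1/\Delta)$, and jumps to zero at that point.

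\section{Conclusion}

With a given rounding, a calibrated forecaster can handle about $(\ln n)/C$ coordinates of side information in $n$ steps, and no more. We found the exact error exponent for every rounding and for the best randomization with a given variance. The algorithm of Trunov and V'yugin, with a tuned forecast mesh, has the best exponent for their rounding. The rounding itself can be improved, and Theorem~\ref{th-2} gives the full extent of the improvement.

Our lower bounds concern $k$ proportional to $\ln n$ and are sharp up to factors $e^{o(k)}$. They do not determine the optimal power of $n$ for a fixed $k$, such as $k=1$.

\appendix
\section{Appendix}
\subsection{Minimax identities and types}

We use the minimax theorem in the following form~\cite{Fan}. Let $X$ be compact and convex and let $Y$ be convex. If a real function $g(x,y)$ is convex and continuous in $x$ and concave in $y$, then $\min_x\sup_yg=\sup_y\min_xg$.

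Let $\mathcal U_a$ be nonempty compact convex sets of distributions on $V$, indexed by an arbitrary set. Put $g_a(Q)=c_a+\min_{u\in\mathcal U_a}D(u\|Q)$, with real constants $c_a$. Then
\begin{equation}\label{minimax}
\inf_Q\sup_a g_a(Q)=\sup_P\inf_Q\sum_aP(a)g_a(Q),
\end{equation}
where $P$ is finitely supported. To see this, apply the minimax theorem on the set $\{Q\ge\eta/|V|\}$, where every $g_a$ is convex and continuous. Replacing $Q$ by $(1-\eta)Q+\eta/|V|$ increases each $g_a$ by at most $-\ln(1-\eta)$, so we may let $\eta\to0$.

The mutual information of a channel $U$ with input distribution $P$ is
\[
I(P,U)=\inf_Q\sum_aP(a)D(U_a\|Q).
\]
It is concave in $P$ and convex in $U$. By (\ref{minimax}), $C=\sup_PI(P,w)$.

For a fixed $Q$, the divergence $D_\alpha(u\|Q)$ decreases to $D(u\|Q)$ as $\alpha\downarrow1$. By Dini's theorem the convergence is uniform in $u$. Hence $C_\alpha$ decreases to $C$. For $\alpha>1$ and $\rho=1-1/\alpha$ we also have
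\begin{equation}\label{gibbs}
\max_u\{\rho D(u\|Q)-D(u\|w_x)\}=\rho D_\alpha(w_x\|Q).
\end{equation}
Indeed, the expression in braces equals $\rho D_\alpha(w_x\|Q)-(1-\rho)D(u\|u^*)$, where $u^*$ is proportional to $w_x^\alpha Q^{1-\alpha}$.

The following estimates are in \cite[Ch.~2]{CK}. There are at most $(\ell+1)^{|A||V|}$ joint types on $A\times V$. Fix $y\in V^\ell$, and let $a$ be uniform among the words of a given type. The pair $(a,y)$ has a given joint type, of mutual information $I$, with probability at most $(\ell+1)^{|A|}e^{-\ell I}$. Therefore
\begin{equation}\label{types}
\Pr\{\hat I(a,y)\ge b\}\le(\ell+1)^{|A|(|V|+1)}e^{-b\ell}.
\end{equation}
If a word of type $P$ passes through a memoryless channel $W$, the output has a given feasible conditional type $U$ with probability $\exp(-\ell\sum_aP(a)D(U_a\|W_a))$, up to a factor between $(\ell+1)^{-|A||V|}$ and 1.

\subsection{Randomization with a small variance}\label{app-gauss}

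Inequality (\ref{gauss}) is Shannon's lower bound from rate--distortion theory. Let $w$ have variances at most $\sigma^2$. Let $X'$ be uniform on $[0,1]$, let $X$ be the midpoint of its cell in a partition into $m$ equal intervals, and draw $Y$ from $w_X$. The Gaussian distribution maximizes the differential entropy $h$ at a given variance, so
\[
C\ge I(X;Y)=I(X';Y)\ge-h(X'-Y)\ge-\tfrac12\ln\Bigl(2\pi e\bigl(\sigma^2+\tfrac1{12m^2}\bigr)\Bigr).
\]
Now let $m\to\infty$.

For the converse, let $\sigma$ be small and put $t=\lceil\ln(1/\sigma)\rceil$. Let $Z$ be a centred Gaussian variable of variance $\sigma^2$, conditioned on $|Z|\le t\sigma$. Its variance is less than $\sigma^2$, and $h(Z)=\ln(\sigma\sqrt{2\pi e})+o(1)$ as $\sigma\to0$. Send $x\in[t\sigma,1-t\sigma]$ to $x+Z$. To the other $x$ apply the neighbour rounding to
\[
V_0=\{0,\sigma,\dots,t\sigma\}\cup\{1-t\sigma,\dots,1-\sigma,1\},
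\]
whose variance at these points is at most $\sigma^2/4$.

As a reference measure, mix the uniform distributions on $[0,1]$ and on $V_0$ with weights $1-\sqrt\sigma$ and $\sqrt\sigma$. In the first case the divergence of the output from this measure is $-h(Z)-\ln(1-\sqrt\sigma)$. In the second it is at most $\ln((2t+2)/\sqrt\sigma)$, which is smaller for small $\sigma$.

Finally, apply a sufficiently fine neighbour rounding to the output and to the reference measure. The variances remain at most $\sigma^2$, and the divergences do not increase. Hence $C^*(\sigma)\le-\ln(\sigma\sqrt{2\pi e})+o(1)$ as $\sigma\to0$.

\end{document}
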